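# On the Exact Worst-Case Convergence Rate of the Augmented Lagrangian Algorithm for Nonsymmetric Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the augmented Lagrangian algorithm, with penalty $r$ and step $\rho$, for the system

$$\begin{pmatrix} A & L^T \\ L & 0 \end{pmatrix}\begin{pmatrix} c \\ \lambda \end{pmatrix}=\begin{pmatrix} F \\ G \end{pmatrix} \tag{1}$$

with nonsymmetric $A$. Suppose that the symmetric part of $A$ is positive semidefinite, and positive definite on the kernel of $L$. Awanou and Lai proved that one step multiplies the error in $c$ by at most a constant, which is $O(\epsilon)$ for $r=\rho=1/\epsilon$. For all $r,\rho>0$, we find the smallest such constant over the problems with $\|A\|^2/(\alpha_0k_0^2)\le K$, where $\alpha_0$ and $k_0$ are the two inf-sup constants of (1). For $r=\rho=1/\epsilon$ it equals $K\epsilon$.

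We then consider classes of problems defined by a Gårding inequality. For $r$ above an explicit threshold, we determine the worst-case error reduction after any finite sequence of positive steps. It is given by a logarithmic integral of Szegő type. For coercive $A$ the threshold is zero, and we obtain in closed form the asymptotically optimal step and its exact worst-case error at every iteration.

*Key words:* Augmented Lagrangian Algorithm, Saddle Point Problems, Best Constants

*MSC:* 65F10, 65N22, 47A60

## 1 Introduction

The Euclidean inner product and norm are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$ in every dimension, and $A_s=\frac12(A+A^T)$. In (1), $A$ is a real $(n,n)$ matrix, $L\neq0$ is a real $(m,n)$ matrix with a nontrivial kernel, and $G\in\mathrm{Im}(L)$. Fix a symmetric positive definite $(m,m)$ matrix $M$, a penalty $r=1/\epsilon>0$ and steps $\rho_l>0$. Starting from any $\lambda^{(0)}$, the algorithm computes, for $l\ge1$,

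$$\begin{cases}(A+rL^TM^{-1}L)c^{(l)}+L^T\lambda^{(l-1)}=F+rL^TM^{-1}G\\ \lambda^{(l)}=\lambda^{(l-1)}+\rho_lM^{-1}(Lc^{(l)}-G).\end{cases} \tag{2}$$

We write $\rho$ for a constant step. The inf-sup constants of (1) are

$$\alpha_0=\inf_{x\in \mathrm{Ker}(L)}\ \sup_{v\in \mathrm{Ker}(L)}\frac{(Ax,v)}{\|x\|\,\|v\|},\qquad k_0=\inf_{w\in \mathrm{Im}(L^T)}\frac{\|M^{-1/2}Lw\|}{\|w\|}. \tag{3}$$

Motivated by the Navier-Stokes equations, Awanou and Lai [1] analyzed (2) under the following hypothesis.

**(H)** $A_s$ is positive semidefinite, and positive definite on $\mathrm{Ker}(L)$.

They proved convergence for $\rho<2r$. Their main result, [1, Theorem 6], is the estimate

$$\|c-c^{(l+1)}\|\le C\|c-c^{(l)}\|. \tag{4}$$

For $M=I$ their proof gives $C=\frac{2}{\rho k_0^2}\big(1+\frac{\|A\|}{\alpha_0}\big)\|A+(r-\rho)L^TL\|$. They left open a finer study of the rate and the optimal choice of the parameters. The classical theory of the algorithm can be found in [2], [4] and [5].

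Huang, Dai, Orban and Saunders [9] later proved convergence and semi-convergence results which also cover singular systems. The most recent estimates that we know of are due to Farrell, Neilan, Parker and Scott [3]. For $\rho=r$ they obtain a geometric rate for every $r$ if $A$ is coercive, or if $A$ is symmetric and satisfies (H). In the remaining cases they assume only $\alpha_0>0$, but require $r>\|A\|(1+\|A\|/\alpha_0)^2/k_0^2$.

Sharp factors are known for the multipliers, since under (H) they follow a relaxed proximal point iteration; see Rockafellar [12], [13], Tao and Yuan [16], and Gu and Yang [6], [7]. These results do not give the best constant in (4). For instance, with $\rho=r$ the error in $\lambda$ never increases in the $M$-norm, whereas the error in $c$ can grow by an arbitrarily large factor.

Our objective is to compute the best constants for the error in $c$. We use two classes of problems, in which $m$, $n$ and $M$ are arbitrary. Let $K>0$ and $\tau\ge0$.

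The class $\mathcal S(K)$ consists of the problems which satisfy (H) and $\|A\|^2/(\alpha_0k_0^2)\le K$.

The class $\mathcal C(K,\tau)$ consists of the problems for which there are $\alpha,\eta>0$ with $\eta^2/\alpha\le K$ and

$$\alpha\|v\|^2\le(Av,v)+\tau\|M^{-1/2}Lv\|^2\quad\text{for all } v\in\mathbb R^n, \tag{5}$$

$$(Av,w)\le\eta\,\|v\|\,\|M^{-1/2}Lw\|\quad\text{for all } v\in\mathbb R^n,\ w\in\mathrm{Im}(L^T). \tag{6}$$

One may always take $\eta=\|A\|/k_0$ in (6). The Gårding inequality (5) allows an indefinite $A_s$. Under (H) it holds for every $\tau>0$ with a suitable $\alpha$. The case $\tau=0$ is that of a coercive $A$, as in the Oseen problem.

By the *best constant* of a class for given $r,\rho_1,\dots,\rho_j$ we mean the smallest $\Gamma$ such that

$$\|c-c^{(j+1)}\|\le\Gamma\|c-c^{(1)}\| \tag{7}$$

for all problems in the class and all $\lambda^{(0)}$. Since $\lambda^{(0)}$ is arbitrary, (7) applies to any $j$ consecutive steps. We put $\kappa=K\epsilon$ throughout. Our results are the following.

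- In $\mathcal S(K)$ we find the best constant in (4) for all $r,\rho>0$ (Theorem 5). It does not involve $\|L\|$, and it is less than one exactly when $\rho<2r-K$. For $\rho=r$ we also find the best constant for $j\ge1+\kappa^2$ steps (Theorem 6).
- In $\mathcal C(K,\tau)$ we find the best constant for every $j$ and all positive $\rho_1,\dots,\rho_j$, provided $r>\sqrt{K^2/4+K\tau}-K/2$ (Theorem 8). This is the main result.
- In $\mathcal C(K,0)$ the best constant for $\rho=r$ is within a factor 3 of $\max\{1,\sqrt{1+\kappa}\,j^{-1/4}\}\big(\frac{\kappa}{1+\kappa}\big)^j$. For $\rho=\frac{2+2\kappa}{2+\kappa}\,r$ it equals $\sqrt{1+j(1+\kappa)}\big(\frac{\kappa}{2+\kappa}\big)^j$. No prescribed sequence of steps gives less than $\big(\frac{\kappa}{2+\kappa}\big)^j$ (Theorems 9 and 10).

Section 2 treats solvability and reduces (2) to a recursion in $\mathbb R^m$. Section 3 is devoted to $\mathcal S(K)$ and Section 4 to $\mathcal C(K,\tau)$. The choice of the parameters is discussed in Section 5.

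## 2 Solvability

In this section we describe each problem by an $(m,m)$ matrix and a norm, and we construct the problems needed for the lower bounds.

Replacing $L$, $G$, $\lambda$ by $M^{-1/2}L$, $M^{-1/2}G$, $M^{1/2}\lambda$ changes neither $c^{(l)}$ nor the classes. After this change, the component of $\lambda^{(l)}$ in $\mathrm{Ker}(L^T)$ is constant and has no effect on $c^{(l)}$, so we may replace $\mathbb R^m$ by $\mathrm{Im}(L)$. Hence in all proofs we assume that $M=I$ and that $L$ is onto. Lemmas 1 to 3 are stated in this normalization.

**Lemma 1** *Suppose that $\alpha_0>0$. For each $y\in\mathbb R^m$ there is a unique vector $Ey$ with $LEy=y$ and $AEy\in\mathrm{Im}(L^T)$, and (1) has a unique solution. The matrix $T=E^TAE$ satisfies $AE=L^TT$. If $T+rI$ is invertible, then (2) is solvable and $c^{(l)}-c=Ey^{(l)}$, where*

$$y^{(j+1)}=f(T)y^{(1)},\qquad f(t)=\prod_{l=1}^j\Big(1-\frac{\rho_l}{t+r}\Big). \tag{8}$$

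*Every $y^{(1)}\in\mathbb R^m$ is obtained from some $\lambda^{(0)}$.*

Proof: Let $A_{00},A_{01},A_{10},A_{11}$ be the blocks of $A$ for the decomposition $\mathbb R^n=\mathrm{Ker}(L)\oplus\mathrm{Im}(L^T)$. The block $A_{00}$ is invertible, with $\|A_{00}^{-1}\|=1/\alpha_0$. Let $w\in\mathrm{Im}(L^T)$ solve $Lw=y$. The two conditions on $Ey$ are then equivalent to

$$Ey=w-A_{00}^{-1}A_{01}w.$$

In particular the homogeneous system (1) forces $c=0$, and then $\lambda=0$. Writing $AE=L^TT$ and multiplying by $E^T$ gives $T=E^TAE$.

If $(A+rL^TL)v=-L^Tp$, then $Av\in\mathrm{Im}(L^T)$, so $v=Ey$ with $(T+rI)y=-p$. Taking $p=0$ shows that $A+rL^TL$ is invertible. Taking $p=\lambda^{(l-1)}-\lambda$ gives $c^{(l)}-c=Ey^{(l)}$ with

$$(T+rI)y^{(l)}=\lambda-\lambda^{(l-1)}.$$

The case $l=1$ is the last assertion. Since $\lambda^{(l)}-\lambda^{(l-1)}=\rho_ly^{(l)}$, we also get $(T+rI)y^{(l+1)}=(T+(r-\rho_l)I)y^{(l)}$, which proves (8). □

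Both classes have $\alpha_0>0$. We define an inner product norm on $\mathbb R^m$ by

$$|y|=\eta\|Ey\|,$$

where $\eta=\|A\|/k_0$ in the case of $\mathcal S(K)$. The induced matrix norm is also denoted by $|\cdot|$. By Lemma 1, the best constant of a class is the supremum of $|f(T)|$ over the class.

The bound on $\|E\|$ in the next lemma is due to Krendl, Simoncini and Zulehner [10, Lemma 1], whose short argument we include.

**Lemma 2** *For a problem in $\mathcal S(K)$ and all $y$,*

$$(Ty,y)\ge0,\qquad \|Ty\|\le|y|\le K\|y\|. \tag{9}$$

*For a problem in $\mathcal C(K,\tau)$ and all $y$,*

$$\|Ty\|^2\le|y|^2\le K\big((Ty,y)+\tau\|y\|^2\big). \tag{10}$$

Proof: Take $v=Ey$ and $Lw=Ty$ in (6). This gives $\|Ty\|^2\le|y|\,\|Ty\|$ in both classes. Since $(Ty,y)=(AEy,Ey)$, the first inequality of (9) follows from (H), and the last inequality of (10) follows from (5). Finally,

$$1+\|A_{00}^{-1}A_{01}\|^2=\|A_{00}^{-1}\begin{pmatrix}A_{00}&A_{01}\end{pmatrix}\|^2\le\frac{\|A\|^2}{\alpha_0^2}.$$

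Therefore $\|Ey\|\le\frac{\|A\|}{\alpha_0}\|w\|\le\frac{\|A\|}{\alpha_0k_0}\|y\|$, which gives $|y|\le K\|y\|$ in $\mathcal S(K)$. □

We now turn to the converse. Let $T$ and $X$ be real $(m,m)$ matrices with $X$ invertible. We call the pair $(T,X)$ *attainable* in a class if the class contains problems whose matrices satisfy $T_\delta\to T$ and $\delta^2E_\delta^TE_\delta\to X^TX$ as $\delta\to0^+$. If in addition $T+rI$ is invertible, the best constant of the class satisfies

$$\Gamma\ge\|Xf(T)X^{-1}\|. \tag{11}$$

**Lemma 3** *(a) If (10) holds with $|y|=\|Xy\|$, then $(T,X)$ is attainable in $\mathcal C(K,\tau)$. For $\tau=0$, the problems can be chosen with $A_s\ge\alpha I$ and $\|A\|^2/(\alpha k_0^2)\le K$.*

*(b) If $T_s\ge0$, $\|TX^{-1}\|\le1$, and all singular values of $X^{-T}TX^{-1}$ are at least $1/K$, then $(T,X)$ is attainable in $\mathcal S(K)$.*

Proof: For $0<\delta\le K$ put $Y=T^T+2\tau I$ and

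$$A=\begin{pmatrix}\delta^2X^{-T}YX^{-1}&-X^{-T}Y\\ TX^{-1}&\delta I\end{pmatrix},\qquad L=\begin{pmatrix}0&\delta^{-1}I\end{pmatrix},$$

so that $k_0=1/\delta$. Any $v\in\mathbb R^{2m}$ can be written as $v=(\delta^{-1}Xx,\ \delta y)$. Then $Lv=y$ and

$$Av=\big(\delta X^{-T}Y(x-y),\ \delta^{-1}Tx+\delta^2y\big).$$

It follows that $E_\delta y=(\delta^{-1}Xy,\ \delta y)$ and $T_\delta=T+\delta^3I$, and that

$$(Av,v)+\tau\|Lv\|^2=(Tx,x)+\tau\|x\|^2+\tau\|x-y\|^2+\delta^3\|y\|^2. \tag{12}$$

In case (a), (10) and (12) give (5) with $\alpha=\delta^2/K$. Since $\|TX^{-1}\|\le1$, (6) holds with $\eta=\delta\sqrt{1+\delta^2}$. If $\tau=0$, both off-diagonal blocks have norm at most one. Then $\|A\|\le1+O(\delta)$, and we may use $\eta=\|A\|/k_0$ instead. With either choice, $\eta^2/\alpha\le K(1+O(\delta))$.

In case (b), use the construction with $\tau=0$ and with $T+\delta I$ in place of $T$. By (12), $A_s$ is positive definite. Moreover $\|A\|\le1+O(\delta)$ and $\alpha_0\ge\delta^2(1/K-O(\delta))$. Hence $\|A\|^2/(\alpha_0k_0^2)\le K(1+O(\delta))$.

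Now multiply $A$ by a number $\gamma\in(0,1]$. This leaves $E_\delta$ unchanged and multiplies $T_\delta$, $\alpha$, $\alpha_0$ and $\eta$ by $\gamma$, and (5) remains true with the same $\tau$. A suitable $\gamma=1-O(\delta)$ puts the problem in the required class. □

By Lemma 2 and Lemma 3(a), the best constants of $\mathcal C(K,0)$ are also those of the smaller class defined by $A_s\ge\alpha I$ and $\|A\|^2/(\alpha k_0^2)\le K$.

The last lemma of this section shows that the classes $\mathcal C(K,\tau)$ cover all problems satisfying (H).

**Lemma 4** *Assume (H), and let $\alpha_1$ be the minimum of $(Az,z)$ over the unit vectors of $\mathrm{Ker}(L)$. For every $\tau>0$ the problem belongs to $\mathcal C(K,\tau)$ with*

$$K=\frac{\|A\|^2}{\alpha_1k_0^2}\Big(1+\frac{2\|A_s\|}{\tau k_0^2}\Big).$$

Proof: Write $v=z+w$ with $z\in\mathrm{Ker}(L)$ and $w\in\mathrm{Im}(L^T)$. Put $Q=(Av,v)+\tau\|Lv\|^2$ and $\mu=\|A_s\|/(\tau k_0^2)$. We have

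$$\alpha_1\|w\|^2\le\|A_s\|\,\|w\|^2\le\mu\tau\|Lv\|^2\le\mu Q.$$

The triangle inequality for the seminorm defined by $A_s$ and the Cauchy-Schwarz inequality give

$$\sqrt{\alpha_1}\,\|z\|\le(Av,v)^{1/2}+\sqrt{\mu\tau}\,\|Lv\|\le\sqrt{(1+\mu)Q}.$$

So (5) holds with $\alpha=\alpha_1/(1+2\mu)$. We take $\eta=\|A\|/k_0$. □

## 3 Convergence

We first give the optimal form of (4) under the hypothesis of [1].

**Theorem 5** *For all $r,\rho>0$, the best constant in (4) for the class $\mathcal S(K)$ is*

$$C=\max\left\{\frac{\rho K+\sqrt{\rho^2K^2+4r^2(r-\rho)^2}}{2r^2},\ \ 1-\frac{\rho}{r+K}\right\}. \tag{13}$$

*It is less than one if and only if $\rho<2r-K$. For $r=\rho=1/\epsilon$ it equals $K\epsilon$.*

Proof: By (9), $T+rI$ is invertible. Put

$$d=r-\rho,\qquad a=C^2r^2-d^2,\qquad b=C^2r-d.$$

The first number in (13) is the positive root of $r^2s^2-\rho Ks-d^2=0$. Hence $a\ge C\rho K>0$, and in particular $Cr+d>0$. Since $C$ is at least the second number in (13),

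$$a+bK-C\rho K=(Cr+d)\big(C(r+K)-d-K\big)\ge0.$$

We claim that $|(aI+bT)x|\ge C\rho|Tx|$ for all $x$. If $b\ge0$, the three inequalities in (9) give

$$|(aI+bT)x|\ge\|(aI+bT)Tx\|\ge a\|Tx\|\ge\frac aK|Tx|\ge C\rho|Tx|.$$

If $b<0$, we use $|Tx|\le K\|Tx\|\le K|x|$ to get

$$|(aI+bT)x|\ge a|x|+b|Tx|\ge\Big(\frac aK+b\Big)|Tx|\ge C\rho|Tx|.$$

This proves the claim.

The norm $|\cdot|$ comes from an inner product, and $b^2-a(C^2-1)=C^2\rho^2$. Expanding the squares, we find

$$a\Big(C^2|(T+rI)x|^2-|(T+dI)x|^2\Big)=|(aI+bT)x|^2-C^2\rho^2|Tx|^2\ge0.$$

As $f(t)=(t+d)/(t+r)$, this means that $|f(T)|\le C$.

For the lower bound we use Lemma 3(b) and (11). The pair $T=X=K$, with $m=1$, shows that the best constant is at least the second number in (13). Next, for $0<s\le K$, let

$$T=\begin{pmatrix}0&-s\\ s&0\end{pmatrix},\qquad X=\begin{pmatrix}s&0\\0&K\end{pmatrix}. \tag{14}$$

Here $\|TX^{-1}\|=1$ and $KX^{-T}TX^{-1}$ is orthogonal, so the pair is attainable. As $s\to0$,

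$$XTX^{-1}\to\begin{pmatrix}0&0\\K&0\end{pmatrix},\qquad Xf(T)X^{-1}\to\begin{pmatrix}d/r&0\\ \rho K/r^2&d/r\end{pmatrix}.$$

The norm of the last matrix is the first number in (13).

Finally, $C<1$ is equivalent to $r^2-\rho K-d^2>0$, that is, to $\rho(2r-\rho-K)>0$. □

The inequality $|T|\le K$ was obtained without using the sign of $A_s$. So if we assume only $\alpha_0>0$, as in [3], and put $K=\|A\|^2/(\alpha_0k_0^2)$, a Neumann series shows that (4) holds for $\rho=r>K$ with $C=\kappa/(1-\kappa)$. This threshold for $r$ is linear in $1/\alpha_0$.

Iterating Theorem 5 with $\rho=r$ gives the factor $\kappa^j$, which does not decay if $\kappa\ge1$. The true constant for many steps is smaller.

**Theorem 6** *Let $\rho=r$ and $j\ge1+\kappa^2$. The best constant in (7) for the class $\mathcal S(K)$ is $\big(\kappa/\sqrt{1+\kappa^2}\big)^j$.*

The number $\kappa/\sqrt{1+\kappa^2}$ is Rockafellar's factor [12] for the multipliers. The theorem says that after $1+\kappa^2$ steps it applies to the error in $c$ with no prefactor. When $\xi=j-1$, inequality (15) below is the bound of Gu and Yang [6], and the proof combines the same monotonicity inequalities as theirs.

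Proof: Put $B=\epsilon T$ and $\xi=\kappa^2$. By (9), $B_s\ge0$, $\|B\|^2\le\xi$ and

$$|f(T)y|\le K\|B^{j-1}(I+B)^{-j}By\|\le\kappa\,\|B^{j-1}(I+B)^{-j}\|\,|y|.$$

For the upper bound it is therefore enough to show that

$$\|B^{j-1}(I+B)^{-j}\|^2\le\xi^{j-1}(1+\xi)^{-j}. \tag{15}$$

Fix $p\in\mathbb R^m$. For $i\ge1$ let $x_i=B^{i-1}(I+B)^{-i}p$ and

$$W_i=a_i\|x_i\|^2+b_i\|Bx_i\|^2,\qquad a_i=\min\{i,1+\xi\},\qquad b_i=\frac{1+\xi-a_i}{\xi}.$$

Then $W_1\le\|(I+B)x_1\|^2=\|p\|^2$ and $W_j=(1+\xi)\|x_j\|^2$. Thus (15) follows if $W_i\ge(1+1/\xi)W_{i+1}$ for all $i$.

Put $e=b_i-(1+1/\xi)b_{i+1}$. If $i\le\xi$, then $e=i/\xi^2$. If $i>\xi$, then $b_{i+1}=0$, $a_i\ge\xi$ and $e=b_i\le1/\xi$. In both cases

$$0\le e\le b_i,\qquad e\xi^2\le a_i.$$

Let $v=(I+B)^{-1}x_i$ and $w=Bv$, so that $x_i=v+w$ and $x_{i+1}=w$. Using $a_i+\xi b_i=a_{i+1}+\xi b_{i+1}$, we obtain

$$\begin{aligned}W_i-\Big(1+\frac1\xi\Big)W_{i+1}={}&(a_i-e\xi^2)\Big(\|v\|^2-\frac{\|w\|^2}{\xi}+2(Bv,v)\Big)+2(b_i-e)(Bw,w)\\&+e\Big(\|\xi v+Bw\|^2+2\big(B(\xi v-w),\xi v-w\big)\Big).\end{aligned}$$

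Each of the three terms is nonnegative, which proves (15).

For the lower bound take $s=K$ in (14). Then $X=KI$, and $T(T+rI)^{-1}$ is $\kappa/\sqrt{1+\kappa^2}$ times a rotation. □

For $\kappa\le1$, Theorems 5 and 6 together give the best constant of $\mathcal S(K)$ for $\rho=r$ and every $j$.

## 4 Convergence Rate

In this section we treat arbitrary steps in the class $\mathcal C(K,\tau)$. We rely on Szegő's theorem [8, Chapter 4], which states that for an integrable function $w\ge0$ on the unit circle,

$$\inf_{g}\frac1{2\pi}\int_{|z|=1}w\,|g|^2\,|dz|=\mathcal M(w):=\exp\Big(\frac1{2\pi}\int_{|z|=1}\log w\,|dz|\Big). \tag{16}$$

The infimum is taken over the complex polynomials with $g(0)=1$, and $\exp(-\infty)=0$. We denote by $H^2$ the Hilbert space of power series $g=\sum_{k\geq0} g_kz^k$, with scalar or vector coefficients, such that $\|g\|_2^2=\sum\|g_k\|^2<\infty$.

The next lemma is a variant of von Neumann's inequality. Its proof uses the standard embedding of a contraction in a backward shift [15]. Integrals of the type (18) are known as entropies in $H^\infty$ control [11]. Bounds which depend on the value of the function at the origin are known for other classes of operators; see [14].

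**Lemma 7** *Let $0<\theta<1$ and $\Gamma>0$. Let $h$ be a nonconstant rational function with real coefficients and no pole in the closed unit disc. The following statements are equivalent.*

*(i) We have $|h(V)|\le\Gamma$ for every real square matrix $V$ with $\|V\|\le1$ and every inner product norm $|\cdot|$ such that*

$$\|Vx\|^2\le|x|^2\le\frac{\|x\|^2-\theta^2\|Vx\|^2}{1-\theta^2}\quad\text{for all }x. \tag{17}$$

*(ii) For every $N$, we have $|h(V)|\le\Gamma$ for the shift $V(x_0,\dots,x_{N-1})=(x_1,\dots,x_{N-1},0)$ and the norm defined by the right side of (17).*

*(iii) We have $|h|\le\Gamma$ on the unit circle, and*

$$\mathcal M(\Gamma^2-|h|^2)\ge\theta^2\big(\Gamma^2-h(0)^2\big). \tag{18}$$

Proof: Statement (ii) is a special case of (i).

Assume (ii). The norm in (ii) is given by $|x|^2=x_0^2/(1-\theta^2)+\sum_{k\ge1}x_k^2$. Its dual norm is $(\|g\|^2-\theta^2g_0^2)^{1/2}$, and $h(V)^T$ has norm at most $\Gamma$ for this dual norm. Identify $g\in\mathbb R^N$ with the polynomial $\sum g_kz^k$. Then $h(V)^Tg$ consists of the first $N$ Taylor coefficients of $hg$. Letting $N\to\infty$ with $g$ fixed, we get

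$$\|hg\|_2^2-\theta^2h(0)^2|g(0)|^2\le\Gamma^2\big(\|g\|_2^2-\theta^2|g(0)|^2\big).$$

Since $h$ has real coefficients, this extends to complex polynomials by separating the real and imaginary parts of the coefficients. Thus

$$\frac1{2\pi}\int_{|z|=1}(\Gamma^2-|h|^2)|g|^2\,|dz|\ge\theta^2\big(\Gamma^2-h(0)^2\big)|g(0)|^2.$$

Replacing $g$ by $zg$ shows that the left side is nonnegative for every polynomial $g$. Taking for $|g|^2$ the rotated Fejér kernels gives $|h|\le\Gamma$. Then (16) gives (18), and (iii) holds.

Assume now (iii). We may suppose that $\Gamma=1$. We first reduce to the case $h(0)=0$. By the maximum principle, $h_0=h(0)$ lies in $(-1,1)$. Let $\tilde h=(h-h_0)/(1-h_0h)$, so that $\tilde h(0)=0$ and

$$1-|\tilde h|^2=\frac{(1-h_0^2)(1-|h|^2)}{|1-h_0h|^2}.$$

The function $\log|1-h_0h|$ is harmonic near the closed disc, so $\mathcal M(|1-h_0h|^2)=(1-h_0^2)^2$. Hence $\mathcal M(1-|\tilde h|^2)\ge\theta^2$, and $\tilde h$ satisfies (iii). With $H=h(V)$ we have $\tilde h(V)(I-h_0H)=H-h_0I$ and

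$$|x-h_0Hx|^2-|Hx-h_0x|^2=(1-h_0^2)\big(|x|^2-|Hx|^2\big).$$

So $|\tilde h(V)|\le1$ implies $|h(V)|\le1$.

We may therefore assume that $h(z)=zh_1(z)$ with $\mathcal M(1-|h_1|^2)\ge\theta^2$. Applying (16) to each component and using the density of polynomials, we have

$$\|h_1g\|_2^2\le\|g\|_2^2-\theta^2\|g(0)\|^2\quad\text{for all } g\in H^2. \tag{19}$$

Put $D=(I-V^TV)^{1/2}$ and $\sigma=\theta^2/(1-\theta^2)$. The right side of (17) equals $\|x\|^2+\sigma\|Dx\|^2$. We claim that

$$\|h_1(V)p\|^2+\sigma\|Dh_1(V)p\|^2\le\|p\|^2\quad\text{for all }p. \tag{20}$$

This inequality does not involve $|\cdot|$, so by continuity it suffices to prove it for $\|V\|<1$.

In that case $\Phi x=\sum_{k\ge0}z^kDV^kx$ defines an isometry into $H^2$, because $\|DV^kx\|^2=\|V^kx\|^2-\|V^{k+1}x\|^2$. It satisfies $\langle\Phi Vx,g\rangle=\langle\Phi x,zg\rangle$. Summing the Taylor series of $h_1$, whose coefficients are real and absolutely summable, we get

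$$\langle\Phi h_1(V)p,g\rangle=\langle\Phi p,h_1g\rangle.$$

Let $x=h_1(V)p$, and let $\Lambda$ be the left side of (20). Choose $g=\Phi x+\sigma Dx$, where the last term is a constant function. Since $(\Phi x)(0)=Dx$ and $(1-\theta^2)(1+\sigma)=1$,

$$\langle\Phi x,g\rangle=\Lambda,\qquad\|g\|_2^2-\theta^2\|g(0)\|^2=\Lambda.$$

By (19), $\Lambda=\langle\Phi p,h_1g\rangle\le\|p\|\sqrt\Lambda$, and (20) follows.

For any $x$, we now apply (20) with $p=Vx$ and use both inequalities in (17). This gives $|h(V)x|\le\|Vx\|\le|x|$, which is (i). □

To state the main theorem we put

$$R=\sqrt{K^2/4+K\tau},\qquad\Delta_\tau=\{t\in\mathbb C:|t-K/2|\le R\}.$$

The condition $r>R-K/2$ says that $-r\notin\Delta_\tau$. It holds whenever $r\ge\tau$, and so for every $r>0$ if $\tau=0$.

**Theorem 8** *Let $r>R-K/2$ and $\rho_1,\dots,\rho_j>0$, and let $f$ be given by (8). Then (2) is solvable for every problem in $\mathcal C(K,\tau)$. Let $\Gamma_\tau(f)$ be the best constant in (7) for this class.*

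*(a) If $\tau>0$, then $\Gamma_\tau(f)$ is the smallest $\Gamma\ge\max_{\Delta_\tau}|f|$ such that*

$$\frac{K\tau}{2\pi}\int_0^{2\pi}\log\frac{\Gamma^2-f(0)^2}{\Gamma^2-|f(t)|^2}\,\frac{ds}{|t|^2}\le\log\Big(1+\frac{4\tau}K\Big),\qquad t=\frac K2+Re^{is}. \tag{21}$$

*(b) We have $\Gamma_0(f)=\lim_{\tau\to0^+}\Gamma_\tau(f)$. If some $\rho_l$ equals $r$, then $\Gamma_0(f)$ is the smallest $\Gamma\ge\max_{\Delta_0}|f|$ such that*

$$\frac1{4\pi}\int_{-\infty}^{\infty}\log\frac{\Gamma^2}{\Gamma^2-\big|f\big(\frac{K}{1+i\omega}\big)\big|^2}\,d\omega\le1. \tag{22}$$

Proof: Apply (10) to the real and imaginary parts of an eigenvector of $T$. The eigenvalue $t$ then satisfies $|t|^2\le K(\mathrm{Re}\,t+\tau)$, that is, $t\in\Delta_\tau$. So $T+rI$ is invertible and Lemma 1 applies.

(a) Let $\theta=K/(2R)$. Then $\theta^2=K/(K+4\tau)$ and $R^2(1-\theta^2)=K\tau$. Put

$$\psi(z)=\frac{R(1-\theta^2)z}{1-\theta z},\qquad h=f\circ\psi.$$

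For $z=(\zeta+\theta)/(1+\theta\zeta)$ we have $\psi(z)=K/2+R\zeta$. Hence $\psi$ maps the closed unit disc onto $\Delta_\tau$, with $\psi(0)=0$. For $\zeta=e^{is}$ we have $|dz|=K\tau|t|^{-2}ds$. Consequently (21) is the logarithmic form of (18).

For any square matrix $T$, let $P=R(1-\theta^2)I+\theta T$. Expanding $\|Py\|^2$ gives

$$K\big((Ty,y)+\tau\|y\|^2\big)=\frac{\|Py\|^2-\theta^2\|Ty\|^2}{1-\theta^2}. \tag{23}$$

Consider a problem in the class. By (10) and (23), $\|Ty\|\le\|Py\|$. If $Py=0$, then $Ty=0$ and so $y=0$. Thus $P$ is invertible, and $V=TP^{-1}$ satisfies $\|V\|\le1$ and $T=\psi(V)$. By (10) and (23), the norm $x\mapsto|P^{-1}x|$ satisfies (17). Since $f(T)=h(V)$ commutes with $P$, Lemma 7 shows that $|f(T)|\le\Gamma$ whenever $\Gamma$ satisfies (iii).

Conversely, let $V$ be the shift on $\mathbb R^N$ and $T=\psi(V)$. Then $P=R(1-\theta^2)(I-\theta V)^{-1}$ and $T=VP$. Define $|y|^2$ to be the common value in (23). It is at least $\|Py\|^2\ge\|Ty\|^2$, so it defines a norm which satisfies (10). By Lemma 3(a) and (11), $|f(T)|\le\Gamma_\tau(f)$. In the variable $x=Py$, this is statement (ii) of Lemma 7 with $\Gamma=\Gamma_\tau(f)$. Hence $\Gamma_\tau(f)$ satisfies (iii), which proves (a).

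The equivalence of (i) and (ii) also shows that $\Gamma_\tau(f)$ is the supremum over $N$ of $|f(T)|$ for these examples.

(b) Since $\mathcal C(K,0)\subset\mathcal C(K,\tau)$, we have $\Gamma_0(f)\le\Gamma_\tau(f)$. Let $T$ and $|\cdot|$ be one of the examples just constructed. Put $\gamma=K/(K+2\tau)$ and $T_0=\gamma(T+\tau I)$. Then

$$\|T_0y\|^2\le\gamma^2\Big(\|Ty\|^2+2\tau\big((T+\tau I)y,y\big)\Big)\le\gamma|y|^2=K(T_0y,y).$$

So $T_0$ and the norm $\sqrt\gamma\,|\cdot|$ satisfy (10) with $\tau=0$, and Lemma 3(a) gives $|f(T_0)|\le\Gamma_0(f)$.

By the Cauchy-Schwarz inequality, (10) with $\tau=0$ implies (9). As in the proof of Theorem 5, it follows that $|T_0|\le K$ and $|T_0(T_0+rI)^{-1}|\le\kappa$. Therefore

$$|(T_0+rI)^{-1}|\le\frac{1+\kappa}r,\qquad|T-T_0|=\Big|\frac{2\tau}KT_0-\tau I\Big|\le3\tau.$$

A Neumann series now gives $|f(T)-f(T_0)|=O(\tau)$, uniformly in $N$. Hence $\Gamma_\tau(f)\le\Gamma_0(f)+O(\tau)$, which proves the limit. In particular $\Gamma_0(f)\ge\max_{\Delta_0}|f|$.

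Suppose that some $\rho_l$ equals $r$, so that $f(0)=0$. Let $\mathcal I(\Gamma)$ be the left side of (22), and fix $\Gamma>\max_{\Delta_0}|f|$. The integrand of (21) extends to a continuous function of $t$ in a neighborhood of $\Delta_0$. Divide (21) by $4\tau/K$ and let $\tau\to0$. The right side tends to one. The left side tends to $\mathcal I(\Gamma)$, as the substitution $\omega=-\tan(s/2)$ shows.

Thus $\mathcal I(\Gamma)<1$ implies $\Gamma_0(f)\le\Gamma$, and $\mathcal I(\Gamma)>1$ implies $\Gamma_0(f)\ge\Gamma$. The function $\mathcal I$ decreases strictly to zero, and it is right continuous by monotone convergence. This proves (b). □

## 5 Choice of the Parameters

We now evaluate the best constant for particular steps. We begin with the usual choice $\rho=r$ for coercive problems.

**Theorem 9** *Let $\rho=r$ and $q=\kappa/(1+\kappa)$. The best constant in (7) for $\mathcal C(K,0)$ is $C_j=q^j/\sqrt{x_j}$, where $x_j$ is the largest $x\in(0,1]$ such that*

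$$-\int_{-\infty}^\infty\log\Big(1-\frac{x}{(1+s^2)^j}\Big)ds\le\frac{4\pi}{1+\kappa}. \tag{24}$$

*In particular:*

*(a) $C_1=\kappa/(1+\kappa)$ for $\kappa\le1$, and $C_1=\sqrt\kappa/2$ for $\kappa\ge1$.*

*(b) $C_j=q^j$ if $\kappa\le1$ or if $j\ge(1+\kappa)^2$.*

*(c) With $m_j=\max\{1,\sqrt{1+\kappa}\,j^{-1/4}\}$, we have $\frac13m_jq^j\le C_j\le m_jq^j$ for all $j\geq1$ and $\kappa>0$.*

Proof: For $t=K/(1+i\omega)$ and $\omega=(1+\kappa)s$, we have $|f(t)|^2=q^{2j}(1+s^2)^{-j}$. Hence $\max_{\Delta_0}|f|=q^j$, and (22) becomes (24) with $x=q^{2j}/\Gamma^2$.

For $j=1$ the left side of (24) equals $2\pi(1-\sqrt{1-x})$. So $x_1=1$ for $\kappa\le1$, and $x_1=4\kappa/(1+\kappa)^2$ for $\kappa\ge1$. This proves (a). It also proves the first case of (b), because the left side of (24) decreases with $j$.

In general the left side of (24) equals $\sum_{k\ge1}x^kJ_{kj}/k$, where $J_j=\int_{-\infty}^\infty(1+s^2)^{-j}ds$. We have $J_1=\pi$ and $J_{j+1}=\frac{2j-1}{2j}J_j$. Thus $\sqrt j\,J_j$ decreases, and its limit is $\sqrt\pi$ by Wallis' formula. Since $\sum k^{-3/2}<4$, the left side of (24) lies between $\sqrt\pi\,x/\sqrt j$ and $4\pi x/\sqrt j$. Therefore

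$$\min\Big\{1,\frac{\sqrt j}{1+\kappa}\Big\}\le x_j\le\min\Big\{1,\frac{4\sqrt{\pi j}}{1+\kappa}\Big\}.$$

This gives the second case of (b), and it gives (c) because $4\sqrt\pi<9$. □

Part (a) also decides when the error decreases monotonically for a general step. If $[\cdot,\cdot]$ is the inner product of the norm $|\cdot|$, then

$$|(T+rI)x|^2-|(T+(r-\rho)I)x|^2=\rho\big(2[Tx,x]+(2r-\rho)|x|^2\big).$$

The last factor depends on the parameters only through $2r-\rho$, and it increases with this number. For $\rho=r$, part (a) shows that it is nonnegative throughout the class exactly when $r\ge K/4$. Consequently, *the error $\|c-c^{(l)}\|$ is nonincreasing for all problems in $\mathcal C(K,0)$ and all $\lambda^{(0)}$ if and only if $\rho\le2r-K/4$.*

Next we look for the best steps for a given $r$. Put

$$q_*=\frac{R}{r+K/2},\qquad\rho_*=\frac{r^2+Kr-K\tau}{r+K/2}.$$

For $\tau=0$ these are $q_*=\frac\kappa{2+\kappa}$ and $\rho_*=\frac{2+2\kappa}{2+\kappa}\,r$. The value $\rho_*$ is what the classical rule for symmetric problems [4] gives when it is applied to the real diameter of $\Delta_\tau$.

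**Theorem 10** *Let $\tau\ge0$ and $r>R-K/2$.*

*(a) For all $\rho_1,\dots,\rho_j>0$ we have $\Gamma_\tau(f)\ge q_*^j$. For a constant step $\rho\ne\rho_*$ there is $\tilde q>q_*$ such that $\Gamma_\tau(f)\ge \tilde q^{\,j}$ for all $j$.*

*(b) For the constant step $\rho_*$,*

$$\Gamma_\tau(f)\le\sqrt{1+j(1+\kappa)}\;q_*^j,$$

*with equality if $\tau=0$.*

*(c) Suppose that $\tau=0$, that one of the steps equals $r$ and that the others equal $\rho_*$. Then $\Gamma_0(f)=C_1q_*^{j-1}$, with $C_1$ as in Theorem 9. For $\kappa\le1$ this is at most twice the lower bound $q_*^j$.*

Proof: Put $b=r+K/2>R$ and $t=K/2+R\zeta$. Then

$$1-\frac\rho{t+r}=\frac{R\zeta+b-\rho}{R\zeta+b}.$$

By Jensen's formula, the geometric mean of the modulus of this function over $|\zeta|=1$ is $\max\{R,|b-\rho|\}/b\ge q_*$. Since $\Gamma_\tau(f)\ge\max_{\Delta_\tau}|f|$, the first part of (a) follows.

If the maximum modulus of the function equals $q_*$, then its modulus is identically $q_*$ on the circle. Comparing the coefficients of $\mathrm{Re}\,\zeta$ in $|R\zeta+b-\rho|^2=q_*^2|R\zeta+b|^2$ gives $b-\rho=q_*^2b$, that is, $\rho=\rho_*$. This proves the second part of (a).

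For $\rho=\rho_*$ the function equals $q_*(\zeta+q_*)/(1+q_*\zeta)$, which has modulus $q_*$ on the circle. Let $\tau>0$. The point $t=0$ corresponds to $\zeta=-\theta$, so

$$f(0)=(q_*\beta)^j,\qquad\beta=\frac{q_*-\theta}{1-q_*\theta}\in(-1,1).$$

Condition (18) reads $\Gamma^2-q_*^{2j}\ge\theta^2(\Gamma^2-f(0)^2)$. Moreover,

$$\frac{1-\beta^2}{1-\theta^2}=\frac{1-q_*^2}{(1-q_*\theta)^2}=\frac{b^2-R^2}{r^2}=1+\kappa-\kappa\tau\epsilon.$$

It follows that

$$\Gamma_\tau(f)^2=q_*^{2j}\,\frac{1-\theta^2\beta^{2j}}{1-\theta^2}=q_*^{2j}\Big(1+\theta^2(1+\kappa-\kappa\tau\epsilon)\sum_{k=0}^{j-1}\beta^{2k}\Big). \tag{25}$$

This gives the inequality in (b). As $\tau\to0$ we have $\theta\to1$ and $\beta\to-1$, so Theorem 8(b) gives the equality for $\tau=0$.

In case (c), $|f(t)|=q_*^{j-1}|t/(t+r)|$ on the boundary of $\Delta_0$. Condition (22) depends only on these boundary moduli, so $\Gamma_0(f)=C_1q_*^{j-1}$. For $\kappa\le1$ we have $C_1=\kappa/(1+\kappa)\le2q_*$. □

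We return to the hypothesis (H), with no restriction on $\epsilon$.

**Corollary 11** *Assume (H) and let $r=\rho=1/\epsilon>0$. With $\alpha_1$ as in Lemma 4, put*

$$\chi=\frac{\epsilon\|A\|^2}{2\alpha_1k_0^2}\Big(1+\frac{4\epsilon\|A_s\|}{k_0^2}\Big).$$

*Then for all $l,j\ge1$,*

$$\|c-c^{(l+j)}\|^2\le\chi\Big(\frac\chi{1+\chi}\Big)^{j-1}\|c-c^{(l)}\|^2.$$

Proof: Apply Lemma 4 with $\tau=r/2$, which gives $\kappa=2\chi$. For this $\tau$ we have $\rho_*=r$, $q_*^2=\theta^2=\chi/(1+\chi)$ and $\beta=0$. The result follows from (25). □

Suppose that $\|A\|$, $k_0$ and $\epsilon$ are fixed, and that $\alpha_0$ and $\alpha_1$ are both of order $\nu\to0$. To reduce the error by a fixed factor, Corollary 11 requires $O(\nu^{-1}\log\nu^{-1})$ steps. Rockafellar's factor, which uses only $\alpha_0$, leads to a number of order $\nu^{-2}$.

The table lists some values of the formulas proved above. The asymptotic factor is the limit of the $j$-th root of the best constant.

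| Class and step | Factor | $\kappa=0.1$ | $\kappa=1$ | $\kappa=4$ | $\kappa=100$ |
|---|---|---|---|---|---|
| $\mathcal S(K)$, $\rho=r$ | one step | 0.1 | 1 | 4 | 100 |
| $\mathcal S(K)$, $\rho=r$ | asymptotic | 0.0995 | 0.707 | 0.970 | 0.99995 |
| $\mathcal C(K,0)$, $\rho=r$ | one step | 0.0909 | 0.5 | 1 | 5 |
| $\mathcal C(K,0)$, $\rho=r$ | asymptotic | 0.0909 | 0.5 | 0.8 | 0.990 |
| $\mathcal C(K,0)$, $\rho=\rho_*$ | asymptotic | 0.0476 | 0.333 | 0.667 | 0.980 |

## 6 Conclusion

We have found the best constant in the estimate of Awanou and Lai over the class $\mathcal S(K)$, for all $r$ and $\rho$. Over the class $\mathcal C(K,\tau)$, with $r>R-K/2$, we have found the best constant for every finite sequence of positive steps, and the asymptotically optimal step.

These constants are exact as suprema over classes described by $K$ and $\tau$ alone, and a particular discretization may converge faster. We have not determined the best constants when $\|A\|$, $\alpha_0$ and $k_0$ are prescribed separately, nor those of $\mathcal S(K)$ for $j\geq2$ outside the range of Theorem 6.
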